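# MARGINAL VALUES AND THE GEOMETRY OF SOLUTION MAPPINGS WITHOUT CANONICAL PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the KKT pairs and the stationary points of a program with $\mathcal C^2$ data and $d$ parameters when the canonical perturbations are frozen. The constraints involve an arbitrary closed convex cone and a strongly amenable set. We prove that the solution graph is locally a homology manifold of dimension $d$, hence a topological manifold when $d\le2$, provided that nearby solutions are separated at a Lipschitz rate by their marginal values and canonical perturbations. For stationary points a constraint qualification is assumed, but multipliers need not be unique. For KKT pairs the separation condition is necessary for the graphs to form a Lipschitz family of Lipschitz manifolds, and in convex programming it is also sufficient, for every $d$. For KKT pairs under conventional, second-order cone or semidefinite constraints, it is equivalent to a continuous form of metric regularity. The method also shows that strong regularity of a linear variational inequality over any closed convex set is preserved when its matrix is transposed.

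**Key words:** Sensitivity analysis; strict graphical derivative; homology manifold; conic programming

## 1. INTRODUCTION

Let $f_0:\mathbb R^d\times\mathbb R^n\to\mathbb R$ and $F:\mathbb R^d\times\mathbb R^n\to\mathbb R^m$ be of class $\mathcal C^2$, let $K\subseteq\mathbb R^m$ be a closed convex cone, and let $X\subseteq\mathbb R^n$ be closed. Consider the problem

$$\text{minimize } f_0(w,x)-\langle v,x\rangle\ \text{ over } x\in X\ \text{ subject to } F(w,x)+u\in K. \tag{1}$$

The vector $w$ holds the parameters of the model, while $u$ and $v$ are *canonical perturbations* added for the sake of analysis. With $L(w,x,y)=f_0(w,x)+\langle y,F(w,x)\rangle$, the Karush-Kuhn-Tucker (KKT) conditions are

$$v-\nabla_xL(w,x,y)\in N_X(x),\qquad y\in N_K\big(F(w,x)+u\big). \tag{2}$$

We write $S_{\rm KKT}(u,v,w)$ for the set of pairs $(x,y)$ satisfying (2). Throughout, $X$ is *strongly amenable* at the point $\bar x$ under study. That is, locally $X=h^{-1}(X_0)$ with $h$ of class $\mathcal C^2$ and $X_0$ closed and convex, and $\nabla h(\bar x)^\top$ annihilates no nonzero normal to $X_0$ at $h(\bar x)$. Every closed convex set qualifies.

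Levy and Rockafellar [18] showed that the graph of $S_{\rm KKT}$ is locally a *Lipschitz manifold*: a smooth change of coordinates turns it into the graph of a Lipschitz mapping. Their argument depends on $u$, $v$ and $y$ all being present, and they left open what geometry survives when some of these are suppressed. Yet the multifunctions of direct interest are

$$S_0(w)=S_{\rm KKT}(0,0,w),\qquad S_{\rm stat}(w)=\{x:\ (x,y)\in S_0(w)\text{ for some }y\}. \tag{3}$$

Their graphs are what a path-following method must trace, and they are the feasible sets of programs with equilibrium constraints. Partial suppression is covered by (3) as well, since any perturbation that is kept can be listed among the components of $w$.

Some hypothesis is needed if these graphs are to be manifolds. Without constraints, the classical one is that $[\nabla^2_{xw}f_0,\ \nabla^2_{xx}f_0]$ has rank $n$. This can be read in two ways. Surjectivity of the matrix says that the stationarity equation is metrically regular in $(w,x)$. Injectivity of its transpose says that $x$ can be recovered from $w$, $\nabla_xf_0$ and $\nabla_wf_0$, a reading familiar from the theory of phase functions [13]. Under constraints the two readings differ, and the first allows the graph to branch even for a quadratic program with one parameter.

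We show that the second reading yields a regular value theorem for every cone $K$. Call $\nabla_wL(w,x,y)$ the *marginal value* of a KKT pair; along a smooth branch of such pairs it is the gradient of the objective value. Our condition is that, for some $\kappa$,

$$|(x_1,y_1)-(x_2,y_2)|\le\kappa\Big(|u_1-u_2|+|v_1-v_2|+|\nabla_wL(w,x_1,y_1)-\nabla_wL(w,x_2,y_2)|\Big) \tag{4}$$

whenever $(x_i,y_i)\in S_{\rm KKT}(u_i,v_i,w)$, $i=1,2$, with all elements near their reference values. There may be many solutions for a given $w$, or none. The condition asks only that different solutions have sufficiently different marginal values.

In Section 2 we show that a continuous form of metric regularity makes a solution graph a homology manifold. In Section 3 we derive that regularity from (4), which gives the theorem for $S_0$. A version of (4) for $x$ alone gives the theorem for $S_{\rm stat}$ under a constraint qualification, without uniqueness of multipliers. An example shows that the graph of $S_{\rm stat}$ need not then be a Lipschitz manifold.

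Section 4 concerns converses for KKT pairs. The case $d=0$ of our theorem shows that strong regularity is invariant under transposition, a fact that for polyhedral sets follows from Robinson's determinant criterion [27]. We deduce that (4) must hold whenever the graphs with $(u,v)$ frozen form a Lipschitz family of Lipschitz manifolds. In convex programming the two properties are equivalent. For conventional, second-order cone and semidefinite constraints, with no convexity of the problem, we prove that (4) is equivalent to the regularity of Section 2.

Earlier manifold theorems for stationary points, such as those of Kojima and Hirabayashi [15], Schecter [29], and Hirabayashi, Shida and Shindoh [12], treat conventional constraints through transversality on finitely many smooth pieces; see also [11]. Ample parameterization [6] covers the case where $w$ can imitate all canonical perturbations. Clarke's implicit function theorem needs a splitting of the variables, and its relation to mere full rank of the generalized Jacobian is studied in [14], [8]. Our condition requires no smooth pieces, splitting or convex hull. It can be expressed through the strict graphical derivative, which is known to characterize Lipschitz inverses [16], [1], but here that derivative appears on the adjoint side, in the usual place of the coderivative. When $d=0$, metric regularity alone suffices for polyhedral sets [5] and $\mathcal C^2$-cone reducible sets [21], though not for all convex sets [21].

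One point remains unsettled. For $d\ge3$ we do not know whether the homology manifolds obtained here are always topological manifolds. We prove that they are for KKT pairs of convex programs. For semialgebraic data we prove it when $d=3$, and for larger $d$ away from finitely many points.

## 2. GRAPHS WITH FROZEN PERTURBATIONS

Both multifunctions in (3) can be treated through the generalized equation

$$q\in T(w,z):=G(w,z)+\partial_z\varphi(w,z),\qquad w\in\mathbb R^d,\quad z,q\in\mathbb R^N. \tag{5}$$

We abbreviate $a=(w,z)$ and fix $\bar q=G(\bar a)+\bar s$ with $\bar s\in\partial_z\varphi(\bar a)$. The set $M_q=T^{-1}(q)$ is the graph of the solution mapping $w\mapsto z$ with $q$ frozen.

Our standing assumptions are that $G$ is $\mathcal C^1$ and that locally $\varphi=g\circ\Psi$, where $g$ is proper, lower semicontinuous and convex, $\Psi$ is $\mathcal C^2$, and

$$y\in N_{\operatorname{dom}g}(\Psi(\bar a)),\quad\nabla_z\Psi(\bar a)^\top y=0\quad\Longrightarrow\quad y=0. \tag{6}$$

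This is the parametric amenability of [17]. For $a$ near $\bar a$ the chain rule [28, 10.6] gives

$$\partial\varphi(a)=\nabla\Psi(a)^\top\partial g(\Psi(a)),\qquad\partial_z\varphi(a)=\nabla_z\Psi(a)^\top\partial g(\Psi(a)). \tag{7}$$

Elements of $\partial\varphi(a)$ are written $(p,s)\in\mathbb R^d\times\mathbb R^N$. We put $A=\nabla_zG(\bar a)$ and $B=\nabla_wG(\bar a)$.

An exact penalty reduces everything to finite convex functions.

**Proposition 2.1.** *There are a finite convex function $\hat\varphi$ on $\mathbb R^d\times\mathbb R^N$ and a number $r\ge0$ such that, for $(w,z,s)$ near $(\bar w,\bar z,\bar s)$ and all $p$,*

$$(p,s)\in\partial\varphi(w,z)\iff(p+rw,\ s+rz)\in\partial\hat\varphi(w,z).$$

**Proof.** Call $y$ a multiplier for $(a,s)$ if $y\in\partial g(\Psi(a))$ and $\nabla_z\Psi(a)^\top y=s$. Let $\bar Y$ be the set of multipliers for $(\bar a,\bar s)$. Multipliers $y_k$ for points $(a_k,s_k)\to(\bar a,\bar s)$ are bounded, since otherwise the subgradient inequality, divided by $|y_k|$, would yield a unit vector violating (6). Thus $\bar Y$ is compact and contains all cluster points of such sequences.

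Take a closed ball $\rho\mathbb B$ with $\bar Y$ in its interior, and let $g_\rho$ be the conjugate of $g^*+\delta_{\rho\mathbb B}$. It is finite and convex. A vector with $|y|<\rho$ is a subgradient of $g_\rho$ at a point exactly when it is a subgradient of $g$ there. Also $\partial g_\rho(\Psi(\bar a))=\partial g(\Psi(\bar a))\cap\rho\mathbb B$, because the right side is nonempty. Hence multipliers formed with $g_\rho$ also cluster only in $\bar Y$. Near $(\bar a,\bar s)$ both kinds of multipliers have norm below $\rho$, so they coincide.

Finally, $g_\rho\circ\Psi$ is the maximum over $|y|\le\rho$ of the functions $\langle y,\Psi\rangle-g^*(y)$. For large $r$, the function $g_\rho\circ\Psi+\frac r2|\cdot|^2$ is therefore convex and Lipschitz on a ball around $\bar a$. Let $\hat\varphi$ be a finite convex extension of it. □

Replacing $(\varphi,G)$ by $(\hat\varphi,G-rz)$ leaves $\operatorname{gph}T$ unchanged near $(\bar a,\bar q)$. When $\varphi$ is finite and convex and $\lambda>0$, let

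$$e_\lambda(w,\zeta)=\min_{z'}\Big\{\varphi(w,z')+\tfrac1{2\lambda}|z'-\zeta|^2\Big\},$$

and denote the minimizer by $P_\lambda(w,\zeta)$. The function $e_\lambda$ is finite and convex, and the subgradient rule for an exact infimal convolution gives

$$\partial e_\lambda(w,\zeta)=\big\{(p,s)\in\partial\varphi\big(w,P_\lambda(w,\zeta)\big):\ \lambda s=\zeta-P_\lambda(w,\zeta)\big\}. \tag{8}$$

Since $\partial e_\lambda$ is nonempty-valued, locally bounded and of closed graph, $P_\lambda$ is continuous. It is nonexpansive in $\zeta$, but need not be Lipschitz in $w$. Minty's parameterization thus survives in topological form.

**Proposition 2.2.** *Near $(\bar a,\bar q)$, the graph of $T$ is a topological manifold of dimension $d+N$.*

**Proof.** Take $\varphi$ finite and convex. The formulas $z=P_1(w,\zeta)$ and $q=G(w,z)+\zeta-z$ parameterize the graph continuously by $(w,\zeta)$. The inverse is given by $\zeta=z+q-G(w,z)$. □

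The sets $M_q$ are slices of this manifold. To control them we ask that the estimate of metric regularity be realized by a continuous mapping.

**Definition 2.3.** *The multifunction $T$ is continuously regular at $\bar a$ for $\bar q$ if there are a constant $\kappa$ and a continuous mapping $\pi$, defined around $(\bar q,\bar a)$, such that*

$$\pi(q,a)\in M_q,\qquad|\pi(q,a)-a|\le\kappa\operatorname{dist}\big(q,T(a)\big). \tag{9}$$

In particular $\pi(q,a)=a$ when $a\in M_q$. The property depends only on the part of $\operatorname{gph}T$ near $(\bar a,\bar q)$, because $|\pi(q,a)-a|$ is small around $(\bar q,\bar a)$.

**Definition 2.4.** *A subset $M$ of a Euclidean space is a homology manifold of dimension $d$ if it is a retract of an open set and, for every $a\in M$, the singular homology group $H_j(M,M\setminus\{a\};\mathbb Z)$ is $\mathbb Z$ for $j=d$ and zero otherwise.*

The next result is a local counterpart of a theorem of Raymond [25] on fibers of fibrations; see also [20]. It has a short direct proof.

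**Theorem 2.5.** *If $T$ is continuously regular at $\bar a$ for $\bar q$, there is an open ball $U$ around $\bar a$ such that $M_q\cap U$ is a nonempty homology manifold of dimension $d$ for every $q$ near $\bar q$.*

**Proof.** Choose open balls $U$ around $\bar a$ and $U'$ around $\bar q$ such that $\pi$ is defined on $U'\times U$, the set $\mathcal M=\{(q,a):a\in M_q\}$ is a manifold there, and $\pi(q,\bar a)\in U$ for $q\in U'$. Fix $q_0\in U'$. Then $M=M_{q_0}\cap U$ is nonempty, and $\pi(q_0,\cdot)$ retracts the open set $\{a\in U:\pi(q_0,a)\in U\}$ onto it.

Fix $a_0\in M$. Near $(q_0,a_0)$ define

$$\alpha:\mathcal M\to\mathbb R^N\times M,\quad(q,a)\mapsto\big(q,\pi(q_0,a)\big),$$
$$\alpha':\mathbb R^N\times M\to\mathcal M,\quad(q,a)\mapsto\big(q,\pi(q,a)\big).$$

Let $q_t=q_0+t(q-q_0)$ for $0\le t\le1$. On small neighborhoods of $(q_0,a_0)$, the homotopies

$$\big(q,\pi(q,\pi(q_t,a))\big)\ \text{ on }\mathcal M,\qquad\big(q,\pi(q_0,\pi(q_t,a))\big)\ \text{ on }\mathbb R^N\times M$$

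join $\alpha'\circ\alpha$ and $\alpha\circ\alpha'$ to the respective identities.

All these mappings preserve $q$ and fix every point with $q=q_0$. None of them sends any other point to $(q_0,a_0)$. By excision and homotopy invariance, $\mathcal M$ and $\mathbb R^N\times M$ have the same local homology at $(q_0,a_0)$. The Künneth formula and Proposition 2.2 now give

$$H_j(M,M\setminus\{a_0\})\cong H_{j+N}\big(\mathbb R^{d+N},\mathbb R^{d+N}\setminus\{0\}\big).\qquad\square$$

**Corollary 2.6.** *In Theorem 2.5, $M_q\cap U$ is a topological manifold without boundary if $d\le2$. If this set is semialgebraic, it is such a manifold also for $d=3$, and for every $d$ it is one outside a finite set.*

**Proof.** Homology manifolds of dimension at most two are topological manifolds [2, V.16.32].

A bounded semialgebraic set is homeomorphic to a union of open simplices of a finite complex. In a polyhedral homology manifold, the links of simplices are homology manifolds with the homology of spheres, so links of dimension at most two are spheres. This settles $d=3$, and also $d=4$ away from the vertices.

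For $d\ge5$ we use Edwards' criterion: a polyhedral homology manifold is a topological manifold if its vertex links are simply connected ([9], [4, §10.4]). Remove the vertices and triangulate the remaining open polyhedron. Every link of a point is now the suspension of a connected polyhedron, so the criterion applies. □

Freezing $q$ also preserves derivatives. Recall that a multifunction is *proto-differentiable* at a point $b$ of its graph $\Gamma$ if $t^{-1}(\Gamma-b)$ has a Painlevé-Kuratowski limit as $t\searrow0$. The limit is the graph of the proto-derivative.

**Proposition 2.7.** *Let $T$ be metrically regular at $\bar a$ for $\bar q$. If the solution mapping $S:(q,w)\mapsto z$ of (5) is proto-differentiable there, with proto-derivative $DS$, then so is $S(\bar q,\cdot)$, with proto-derivative $DS(0,\cdot)$.*

**Proof.** The outer limit for $S(\bar q,\cdot)$ clearly lies in the graph of $DS(0,\cdot)$. If $a'$ is in that graph, there are points $a_t=\bar a+ta'+o(t)$ with $\operatorname{dist}(\bar q,T(a_t))=o(t)$. Metric regularity gives $\operatorname{dist}(a_t,M_{\bar q})=o(t)$, so $a'$ lies in the inner limit. □

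## 3. CHORDS AND MARGINAL VALUES

Our criterion for continuous regularity applies the transposed Jacobian of $G$ to chords of the subgradient graph. We write $\Delta z=z_1-z_2$, and likewise for other variables.

**Definition 3.1.** *The chord condition holds for (5) if there is a constant $\kappa$ such that*

$$|\Delta z|\le\kappa\,\big|\big(B^\top\Delta z+\Delta p,\ A^\top\Delta z+\Delta s\big)\big| \tag{10}$$

*whenever $(p_i,s_i)\in\partial\varphi(w,z_i)$, $i=1,2$, with the same $w$ and with $(w,z_i,s_i)$ near $(\bar w,\bar z,\bar s)$.*

The replacement in Proposition 2.1 does not alter (10). When $\varphi$ is independent of $w$, the condition has an infinitesimal form. The *strict graphical derivative* $D_*\partial\varphi(\bar z|\bar s)$ has as its graph all limits of $(\Delta z,\Delta s)/t$, where $t\searrow0$ and $(z_i,s_i)\to(\bar z,\bar s)$ in $\operatorname{gph}\partial\varphi$.

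**Proposition 3.2.** *If $\varphi$ is independent of $w$, the chord condition is equivalent to*

$$B^\top\eta=0,\quad0\in A^\top\eta+D_*\partial\varphi(\bar z|\bar s)(\eta)\quad\Longrightarrow\quad\eta=0. \tag{11}$$

**Proof.** If (10) fails, divide a sequence of violating chords by $|\Delta z|$ and pass to a convergent subsequence. Conversely, the chords that produce a nonzero $\eta$ in (11) violate (10) for every $\kappa$. □

With the coderivative $D^*$ in place of $D_*$, (11) is the Mordukhovich criterion for metric regularity of $T$ [28, 9.43].

For comparison with Clarke's condition, let $\varphi$ be convex with proximal mapping $P$. The generalized Jacobian of the normal map $G(w,P(\zeta))+\zeta-P(\zeta)$ consists of the matrices $[B,\ AQ+I-Q]$ with $Q\in\partial P(\bar z+\bar s)$, each $Q$ being symmetric. If $\eta$ satisfies the premises of (11), the mean value theorem gives $\eta=Q(\eta-A^\top\eta)$ for some such $Q$. Then $\eta^\top[B,\ AQ+I-Q]=0$. Full rank in Clarke's sense therefore implies (11).

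The converse fails. Take $d=0$, $\bar z=\bar s=0$ and $A=\begin{pmatrix}-1&5\\0&-1\end{pmatrix}$, with $\varphi$ the indicator of the cone spanned by $(1,2)$ and $(2,1)$. In that basis $A^\top+\partial\varphi$ is a complementarity problem with a P-matrix, so (11) holds. But $Q=I/2$ makes $AQ+I-Q$ singular.

**Theorem 3.3.** *Under the chord condition, $T$ is continuously regular at $\bar a$ for $\bar q$. Hence the conclusions of Theorem 2.5 and Corollary 2.6 hold.*

The proof uses a parametric version of the D-gap function of Peng [23] and Yamashita, Taji and Fukushima [30]. Its subgradients are vectors of the kind appearing in (10). This gives a gradient inequality, from which a retraction is built in the manner of Łojasiewicz [19], with a pseudo-gradient field as in Chang [3].

**Proof.** By Proposition 2.1 we may take $\varphi$ finite and convex. For $\lambda=1,2$ put

$$E_\lambda(q,a)=\min_{z'}\Big\{\varphi(w,z')+\langle G(a)-q,z'-z\rangle+\tfrac1{2\lambda}|z'-z|^2\Big\},\qquad\psi=E_1-E_2.$$

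Let $z_\lambda$ be the minimizer, and let

$$r_\lambda=z-z_\lambda,\qquad s_\lambda=q-G(a)+r_\lambda/\lambda\in\partial_z\varphi(w,z_\lambda).$$

The pairs $(z_\lambda,s_\lambda)$ depend continuously on $(q,a)$ and equal $(\bar z,\bar s)$ at $(\bar q,\bar a)$. Testing each minimum with the other minimizer gives

$$\tfrac14|r_1|^2\le\psi\le\tfrac14|r_2|^2.$$

Thus $\psi\ge0$, with equality exactly when $a\in M_q$.

We have $z_2=P_2(w,z+2(q-G(a)))$. If $q'\in T(a)$, the same formula with $q'$ returns $z$, so $|r_2|\le2|q-q'|$. Also $\Delta z=r_2-r_1$ and $\Delta s=r_1-r_2/2$, whence $\Delta z+\Delta s=r_2/2$. Therefore

$$\sqrt\psi\le\operatorname{dist}\big(q,T(a)\big),\qquad\sqrt\psi\le|\Delta z|+|\Delta s|. \tag{12}$$

Next we differentiate in $a$. Completing the square yields

$$E_\lambda(q,a)=e_\lambda\big(w,\ z+\lambda(q-G(a))\big)-\tfrac\lambda2|q-G(a)|^2.$$

This function is locally Lipschitz and directionally differentiable. By (8), its directional derivative in $a$ is the support function of

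$$\Xi_\lambda=\big\{(p,s_\lambda)-\nabla G(a)^\top r_\lambda:\ (p,s_\lambda)\in\partial\varphi(w,z_\lambda)\big\}.$$

The directional derivative of $\psi$ in $a$ is thus at most the support function of $\Xi=\Xi_1-\Xi_2$. As a multifunction of $(q,a)$, $\Xi$ has nonempty convex values and closed graph, and is locally bounded. Its elements have the form

$$\xi=\nabla G(a)^\top\Delta z+(\Delta p,\Delta s),\qquad(p_\lambda,s_\lambda)\in\partial\varphi(w,z_\lambda).$$

Choose $\delta>0$ so that, on the set $\mathcal U$ where $|q-\bar q|<\delta$ and $|a-\bar a|<\delta$, inequality (10) applies to these chords and $\kappa\|\nabla G(a)-\nabla G(\bar a)\|\le\frac12$. Then $|\Delta z|\le2\kappa|\xi|$ and $|\Delta s|\le|\xi|+\|\nabla G(a)\|\,|\Delta z|$. By (12) there is a constant $\beta>0$ with

$$\sqrt{\psi(q,a)}\le\beta|\xi|\qquad\text{for all }(q,a)\in\mathcal U,\ \xi\in\Xi(q,a). \tag{13}$$

Let $\mathcal O$ be the open subset of $\mathcal U$ where $\psi>0$. At a point of $\mathcal O$, let $\xi_0$ be the element of least norm in $\Xi$. The vector $\nu=-\xi_0/|\xi_0|$ satisfies $\langle\xi,\nu\rangle\le-\sqrt\psi/\beta$ for all $\xi\in\Xi$ at that point. On a neighborhood it satisfies

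$$\langle\xi,\nu\rangle\le-\sqrt\psi/(2\beta)\qquad\text{for all }\xi\in\Xi. \tag{14}$$

A partition of unity gives a smooth field $\nu(q,a)$ on $\mathcal O$ with $|\nu|\le1$ that satisfies (14). Along solutions of $\dot a=\nu(q,a)$, with $q$ fixed, $\sqrt\psi$ decreases at a rate of at least $1/(4\beta)$.

Let $\mathcal U_0\subseteq\mathcal U$ be the open neighborhood of $(\bar q,\bar a)$ where $|a-\bar a|+4\beta\sqrt\psi<\delta$. This quantity does not increase along solutions. A maximal solution starting at $(q,a)\in\mathcal U_0\cap\mathcal O$ lives for a time at most $4\beta\sqrt{\psi(q,a)}$, so it has a limit in $\mathcal U_0$. By maximality the limit is not in $\mathcal O$, so $\psi$ vanishes there. Denote its $a$-component by $\pi(q,a)$, and put $\pi(q,a)=a$ where $\psi=0$. Then

$$\pi(q,a)\in M_q,\qquad|\pi(q,a)-a|\le4\beta\sqrt{\psi(q,a)}. \tag{15}$$

Together with (12), this proves (9).

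Continuity of $\pi$ where $\psi=0$ follows from (15). At any other point, given $\varepsilon>0$, follow the solution to a time within its life at which $4\beta\sqrt\psi<\varepsilon$. Solutions with nearby data exist up to that time, are then within $\varepsilon$ of the given one, and satisfy the same inequality. Since $\pi$ is constant along solutions, (15) shows that the values of $\pi$ differ by less than $3\varepsilon$. □

We now return to problem (1). Let $Y$ be the polar of $K$. As in [18], conditions (2) take the form (5) with

$$z=(x,y),\qquad q=(v,u),\qquad G=(\nabla_xL,\ -F),\qquad\varphi=\delta_{X\times Y}. \tag{16}$$

**Theorem 3.4.** *Let $(\bar x,\bar y)\in S_0(\bar w)$. Condition (4) is equivalent to the chord condition for (16). When it holds, the graph of $S_0$ is locally a homology manifold of dimension $d$ around $(\bar w,\bar x,\bar y)$, and a topological manifold if $d\le2$. The same is true, in a common neighborhood, of the graphs of $S_{\rm KKT}(u,v,\cdot)$ for small $(u,v)$.*

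**Proof.** Let $R=\operatorname{diag}(I_n,-I_m)$. At the reference point,

$$A=\begin{pmatrix}\nabla^2_{xx}L&\nabla_xF^\top\\-\nabla_xF&0\end{pmatrix},\qquad RAR=A^\top,\qquad\nabla_z(\nabla_wL)=B^\top R.$$

The mappings $G$ and $\nabla_wL$ are $\mathcal C^1$, so their linearization errors along chords are $o(|\Delta z|)$. Hence (4) is equivalent to an estimate

$$|\Delta z|\le\kappa'\big|\big(B^\top R\,\Delta z,\ A\Delta z+\Delta s\big)\big|$$

for chords of $\operatorname{gph}N_{X\times Y}$ near $(\bar z,\bar s)$. That graph is a product. Exchanging the $Y$-parts of the two endpoints therefore gives another chord, namely $(R\Delta z,R\Delta s)$. Since $R$ is an isometry, this exchange converts the estimate into (10), and conversely. Theorem 3.3 gives the rest. □

By Proposition 2.7, $S_0$ is then proto-differentiable whenever $S_{\rm KKT}$ is. This is the case for fully amenable $X$ and $K$ [18, Theorems 3.6 and 3.12].

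**Theorem 3.5.** *Let $\bar x\in S_{\rm stat}(\bar w)$, and assume the constraint qualification*

$$y\in N_K\big(F(\bar w,\bar x)\big),\quad-\nabla_xF(\bar w,\bar x)^\top y\in N_X(\bar x)\quad\Longrightarrow\quad y=0.$$

*Suppose that, for some $\kappa$,*

$$|x_1-x_2|\le\kappa\Big(|v_1-v_2|+|\nabla_wL(w,x_1,y_1)-\nabla_wL(w,x_2,y_2)|\Big) \tag{17}$$

*whenever $(x_i,y_i)\in S_{\rm KKT}(0,v_i,w)$ with $(v_i,w,x_i)$ near $(0,\bar w,\bar x)$. Then the graph of $S_{\rm stat}$ is locally a homology manifold of dimension $d$ around $(\bar w,\bar x)$, and a topological manifold if $d\le2$. Condition (17) holds in particular if (4) holds at every multiplier for $\bar x$.*

**Proof.** In (5) take $z=x$, $q=v$, $G=0$, $\Psi=(f_0,F,h)$ and

$$g(t_0,t_1,t_2)=t_0+\delta_K(t_1)+\delta_{X_0}(t_2).$$

The constraint qualification and the amenability of $X$ give (6). By (7),

$$\partial\varphi(w,x)=\big\{(\nabla_wL(w,x,y),\ v):\ (x,y)\in S_{\rm KKT}(0,v,w)\big\}.$$

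So (17) is the chord condition, and Theorem 3.3 applies.

For the last assertion, suppose that (17) fails along a sequence with $\kappa\to\infty$. The multipliers are bounded, so we may assume $y_i\to\bar y_i$. The limits are multipliers for $\bar x$ with the same marginal value. If they differed, the segment joining them would consist of multipliers with one marginal value, contrary to (4) at $\bar y_1$. If they are equal, the sequence itself contradicts (4). □

Two examples mark the limits of these results.

**Example 3.6.** *Metric regularity cannot replace (4).* Minimize $w(x_1+x_2)-\frac12|x|^2-\langle v,x\rangle$ over $X=\mathbb R^2_+$. Stationarity means that $w\ge v_i$ and $x_i\in\{0,w-v_i\}$ for $i=1,2$. When $v$ changes to $v'$, we can raise $w$ by $|v'-v|$ and keep each $x_i$ on its alternative. This proves metric regularity.

For $v=0$, however, the graph consists of four rays from the origin. The solutions $(w,0)$ and $(0,w)$ have the same marginal value, so (4) fails.

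The Lipschitz rate in (4) is also needed. For the unconstrained function $f_0=wx^3$, the marginal value $x^3$ determines $x$, but the stationary points form a cross.

**Example 3.7.** *The graph in Theorem 3.5 need not be a Lipschitz manifold.* Consider the convex program

$$\text{minimize }x_2-w_2x_1-\langle v,x\rangle\quad\text{subject to}\quad x_2\ge w_1,\quad x_2\ge-w_1,\quad x_2\ge x_1^2.$$

The constraint qualification holds. For small $v$, every stationary point has $x_2=\max\{|w_1|,x_1^2\}$. Since $\partial L/\partial w_2=-x_1$, condition (17) holds at the origin, and the graph of $S_{\rm stat}$ is a topological surface there.

This surface contains the two points with $w=(\pm t^2,t)$ and $x=(t,t^2)$, which are $2t^2$ apart. A path joining them must cross $w_1=0$, where stationarity forces

$$w_2+v_1-2(1-v_2)x_1=0.$$

The left side equals $-t$ at the two points. Every joining path therefore has diameter at least a fixed multiple of $t$, which is impossible in a bi-Lipschitz image of a ball.

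The argument applies equally when $v$ is free. Thus the graph of $(v,w)\mapsto x$, about which Levy and Rockafellar asked specifically, need not be a Lipschitz manifold. Under the constraint qualification it is always a topological one, by Proposition 2.2.

## 4. TRANSPOSITION AND NECESSITY

In this section $\varphi$ is independent of $w$, as in (16). Recall that a multifunction is *strongly regular* at a point of its graph if its inverse has a single-valued Lipschitz localization there.

For $d=0$, Theorem 3.3 passes from injectivity of one mapping to solvability of its transpose. Using it twice gives a form of the Fredholm alternative.

**Theorem 4.1.** *Let $\varphi$ satisfy the standing assumptions with $d=0$; in particular, it may be the indicator of any closed convex set. For any matrix $A$ the following are equivalent:*

(a) *$A+\partial\varphi$ is strongly regular at $\bar z$ for $A\bar z+\bar s$;*

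(b) *$|\Delta z|\le\kappa|A\Delta z+\Delta s|$ for some $\kappa$ and all chords of $\operatorname{gph}\partial\varphi$ near $(\bar z,\bar s)$;*

(c) *$A^\top+\partial\varphi$ is strongly regular at $\bar z$ for $A^\top\bar z+\bar s$;*

(d) *property (b) holds with $A^\top$ in place of $A$.*

*The localized inverses in (a) and (c) have the same Lipschitz modulus at their reference points.*

**Proof.** Clearly (a) implies (b), and (c) implies (d). By symmetry it suffices to show that (d) implies (a).

Property (d) is the chord condition for $T=A+\partial\varphi$, so Theorem 3.3 supplies $\pi$ and the ball $U$. Let $q$ be near $\bar q$ and let $z\in M_q\cap U$. Since $H_0(M_q,M_q\setminus\{z\})\ne0$, the path component of $z$ in $M_q$ is $\{z\}$. But $\pi(q,U)$ is a path connected subset of $M_q$ containing $M_q\cap U$. Hence $M_q\cap U$ is a single point $\sigma(q)$, and $\pi(q,\cdot)$ has this value throughout $U$. Applying (9) at $(q',\sigma(q))$ shows that $\sigma$ is Lipschitz.

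To compare moduli, take $\varphi$ convex by Proposition 2.1, and let $P$ be its proximal mapping. Near $\bar z+\bar s$ the mapping $\Phi=AP+I-P$ is bi-Lipschitz, and $\sigma\circ\Phi=P$. For almost every $\zeta$, the Jacobian $Q=\nabla P(\zeta)$ exists and is symmetric, and

$$\nabla\sigma(\Phi(\zeta))=Q(AQ+I-Q)^{-1}=\big[Q(A^\top Q+I-Q)^{-1}\big]^\top.$$

The second equality follows from $(QA+I-Q)Q=Q(AQ+I-Q)$. Each modulus is the essential upper limit of the norms of these matrices as $\zeta\to\bar z+\bar s$, so the moduli agree. □

This theorem connects the chord condition with the geometry of [18]. Say that the sets $M_q$ form a *Lipschitz family of Lipschitz manifolds* if there are local $\mathcal C^1$ coordinates $(\theta,\theta')\in\mathbb R^d\times\mathbb R^N$ around $\bar a$ and a Lipschitz mapping $H$ such that, near $(\bar q,\bar a)$,

$$a\in M_q\iff\theta'(a)=H\big(q,\theta(a)\big).$$

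**Theorem 4.2.** *If the sets $M_q$ form a Lipschitz family of Lipschitz manifolds, the chord condition holds.*

**Proof.** Locally on $\operatorname{gph}T$ we have $|\Delta a|\le\kappa(|\Delta q|+|\Delta\theta|)$. After enlarging $\kappa$ and shrinking the neighborhood, we may replace $\theta$ by any linear mapping $\Theta_1w+\Theta_2z$ close enough to $\nabla\theta(\bar a)$. Choose one with $\Theta_1$ invertible, and let $E=-\Theta_1^{-1}\Theta_2$.

Given nearby points $(z_i,s_i)\in\operatorname{gph}\partial\varphi$, apply the estimate with $w_i=\bar w+E(z_i-\bar z)$ and $q_i=G(w_i,z_i)+s_i$. After linearization of $G$, this gives property (b) of Theorem 4.1 for the matrix $A+BE$. Property (d) follows:

$$|\Delta z|\le\kappa'\big|A^\top\Delta z+\Delta s+E^\top B^\top\Delta z\big|.$$

This implies (10). □

Under monotonicity the implications close up.

**Theorem 4.3.** *Let $\varphi$ be convex and $A+A^\top$ positive semidefinite. Then metric regularity, continuous regularity and the chord condition are each equivalent to the sets $M_q$ forming a Lipschitz family of Lipschitz manifolds. The coordinates can be taken as $(w-B^\top z,\ z)$.*

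**Proof.** By Theorems 4.2 and 3.3, it is enough to derive the last property from metric regularity. Let $T_1=A+BB^\top+\partial\varphi$, and suppose that

$$0=A^\top\eta+BB^\top\eta+\xi,\qquad\xi\in D^*\partial\varphi(\bar z|\bar s)(\eta).$$

Coderivatives of maximal monotone mappings satisfy $\langle\xi,\eta\rangle\ge0$ [24, Theorem 2.1]. Taking the inner product with $\eta$ therefore gives $B^\top\eta=0$. The Mordukhovich criterion for $T$ then gives $\eta=0$. So $T_1$ is metrically regular, and being monotone it is strongly regular [7, 3G.5].

Up to a constant, $T_1$ is the linearization in $z$ of $G(w'+B^\top z,z)+\partial\varphi(z)$. Robinson's implicit function theorem [26, Theorem 2.1] now shows that $z$ is locally a single-valued Lipschitz function of $q$ and $w'=w-B^\top z$. □

Example 3.6 shows that metric regularity is strictly weaker without monotonicity. For the usual cones of optimization, however, continuous regularity still implies the chord condition. The reason is a symmetry of these cones.

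Call a set a *standard product* if each of its factors is a line, a zero cone or, up to sign, a half-line, a second-order cone or a cone of positive semidefinite real matrices. This class is closed under polarity.

Let $C$ be a product of half-lines $\mathbb R_+$, second-order cones and positive semidefinite cones. It is self-dual, so

$$\Gamma_C:=\operatorname{gph}N_C=\{(z,s):\ z\in C,\ -s\in C,\ \langle z,s\rangle=0\}.$$

A *scaling* of $C$ is a symmetric positive definite linear mapping $\Lambda$ with $\Lambda C=C$. Each scaling defines an involution of $\Gamma_C$,

$$\iota(z,s)=(-\Lambda^{-1}s,\ -\Lambda z). \tag{18}$$

It preserves $s-\Lambda z$ and reverses the sign of $s+\Lambda z$. The latter vector vanishes on $\Gamma_C$ only at the origin, since $\langle z,s+\Lambda z\rangle=\langle z,\Lambda z\rangle$.

**Proposition 4.4.** *The graph of $D_*N_C(0|0)$ is the closure of the set of pairs $(\eta,\Lambda\eta)$, where $\Lambda$ ranges over the scalings of $C$.*

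**Proof.** Since $\Gamma_C$ is a cone, the graph in question is the closure of $\Gamma_C-\Gamma_C$. Given $\eta$ and $\Lambda$, strong monotonicity provides $(z,s)\in\Gamma_C$ with $s+\Lambda z=\Lambda\eta$. Then $(z,s)-\iota(z,s)=(\eta,\Lambda\eta)$.

For the reverse inclusion we use the Jordan algebra of $C$ [10]. By spectral decomposition, each point of $\Gamma_C$ is a limit as $\mu\searrow0$ of points $(x,-\mu x^{-1})$ with $x\in\operatorname{int}C$. For $x,x'\in\operatorname{int}C$, the Nesterov-Todd construction [22] gives a scaling $\Lambda_0$ with

$$\Lambda_0x=x'^{-1},\qquad\Lambda_0x'=x^{-1}.$$

For matrices it is $\Lambda_0\xi=W\xi W$, with $W=x^{-1/2}(x^{1/2}x'^{-1}x^{1/2})^{1/2}x^{-1/2}$. The chord between $(x,-\mu x^{-1})$ and $(x',-\mu x'^{-1})$ is therefore $\big(x-x',\ \mu\Lambda_0(x-x')\big)$. □

Thus for $\varphi=\delta_C$ and $\bar z=\bar s=0$, the chord condition says that the interior-point matrices $[B,\ A+\Lambda]$ are surjective, uniformly over all scalings.

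Other points reduce to this one. In making the reduction we must preserve the form $\omega\big((z,s),(z',s')\big)=\langle z,s'\rangle-\langle s,z'\rangle$.

**Proposition 4.5.** *Let $Z$ be a standard product and let $\bar b\in\operatorname{gph}N_Z$. There is a local $\mathcal C^1$ diffeomorphism $\Omega$ with $\Omega(\bar b)=0$, whose Jacobian preserves $\omega$, that carries $\operatorname{gph}N_Z$ locally onto $\Gamma_C\times\Gamma_0$. Here $C$ is a product as above, possibly of dimension zero, and $\Gamma_0$ is a subspace on which $\omega$ vanishes.*

**Proof.** We may treat each factor separately. Lines and zero cones contribute to $\Gamma_0$. Every other factor is, near any of its points, $\mathcal C^2$-diffeomorphic to a set $C_1\times\mathbb R^j$ near the origin, with $C_1$ a cone of the stated kind. For semidefinite cones this is the Schur complement reduction. Away from its vertex, a second-order cone is locally diffeomorphic to a half-space or the whole space.

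Such a diffeomorphism $\chi$ lifts to $(z,s)\mapsto(\chi(z),\nabla\chi(z)^{-\top}s)$. The lift preserves $\omega$ and carries one normal cone graph to the other. We are thereby reduced to $\Gamma_{C_1}$ at a point $(0,\bar s_1)$.

Exchange $z$ and $s$ to obtain $\operatorname{gph}N_{-C_1}$ at $(\bar s_1,0)$. Reduce $-C_1$ at $\bar s_1$ to $(-C_2)\times\mathbb R^k$ in the same way, and exchange back. The result is $\operatorname{gph}N_{C_2\times\{0\}}$ at the origin. Each exchange reverses the sign of $\omega$, so the composite preserves it. □

**Theorem 4.6.** *If $\varphi=\delta_Z$ for a standard product $Z$, then $T$ is continuously regular if and only if the chord condition holds.*

**Proof.** Sufficiency is Theorem 3.3. Suppose that $\pi$ satisfies (9) but that a unit vector $\eta$ violates (11). Then $B^\top\eta=0$, and $c=(\eta,-A^\top\eta)$ lies in the graph of $D_*N_Z(\bar z|\bar s)$.

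For $b=(z,s)\in\operatorname{gph}N_Z$ near $\bar b=(\bar z,\bar s)$ and small $t\ge0$, put

$$q_t=G(\bar w,z)+s+t\eta,\qquad(w_t,z_t)=\pi(q_t,\bar w,z),\qquad s_t=q_t-G(w_t,z_t).$$

Then $\gamma(b,t)=(z_t,s_t)$ is continuous with values in $\operatorname{gph}N_Z$. By (9), $|(w_t-\bar w,z_t-z)|\le\kappa t$. Moreover,

$$\omega\big(c,\gamma(b,t)-b\big)=\big\langle\eta,\ s_t-s+A(z_t-z)+B(w_t-\bar w)\big\rangle.$$

The right side differs from $t$ by a linearization error of $G$, which is at most $t/2$ on a small neighborhood. So there are positive constants $\kappa'$, $\varepsilon$ and $\tau$ such that

$$|\gamma(b,t)-b|\le\kappa't,\qquad\omega\big(c,\gamma(b,t)-b\big)\ge\varepsilon t\qquad(b\text{ near }\bar b,\ 0\le t\le\tau). \tag{19}$$

Property (19) survives three modifications, with new constants. First, conjugate $\gamma$ by the mapping $\Omega$ of Proposition 4.5, and replace $c$ by $\nabla\Omega(\bar b)c$. The new $c$ lies in $\operatorname{gph}D_*N_C(0|0)\times\Gamma_0$. Second, restrict $\gamma$ to $\Gamma_C\times\{0\}$ and project to $\Gamma_C$. This is harmless because $\omega$ vanishes on $\Gamma_0$. Third, use Proposition 4.4 to replace $c$ by a nearby pair $(\eta',\Lambda\eta')$. The first inequality in (19) controls the resulting error in the second.

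We now have (19) on $\Gamma_C$ near the origin. Put

$$\ell(z,s)=\omega\big(c,(z,s)\big)=\langle\eta',s-\Lambda z\rangle,\qquad\Gamma^+=\{b\in\Gamma_C:\ \ell(b)>0\}.$$

The set $\Gamma^+$ contains $\gamma(0,\tau)$, so it is nonempty. Every continuous mapping $f$ of a sphere into $\Gamma^+$ is homotopic there to a constant. Indeed, first shrink $f$ to $\sigma f$ with $\sigma>0$ small. Next apply $\gamma(\cdot,t)$ for $t$ from $0$ to $\tau$. Finally let $\sigma$ decrease to $0$ in $\gamma(\sigma f,\tau)$. By (19), $\ell$ remains positive throughout.

The involution (18) preserves $\Gamma^+$. For every $k$ we can therefore construct a continuous $f:S^k\to\Gamma^+$ with $f(-\xi)=\iota f(\xi)$. Start with $S^0$. Given $f$ on the equator of $S^k$, extend it over one hemisphere by the preceding paragraph, and over the other by symmetry.

Composing $f$ with $(z,s)\mapsto s+\Lambda z$ gives an odd, nowhere vanishing mapping from $S^k$ into the ambient space of $C$. For $k\ge\dim C$ this contradicts the Borsuk-Ulam theorem. □

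We collect the consequences for problem (1).

**Corollary 4.7.** *Let $(\bar x,\bar y)\in S_0(\bar w)$, and let $T$ be given by (16).*

(a) *If the graphs of $S_{\rm KKT}(u,v,\cdot)$ form a Lipschitz family of Lipschitz manifolds around $(\bar w,\bar x,\bar y)$, then (4) holds.*

(b) *If $X$ is convex and $\nabla^2_{xx}L(\bar w,\bar x,\bar y)$ is positive semidefinite, as in convex programming, then the converse of (a) holds for every $d$ and every $K$. Both properties are then equivalent to metric regularity of $T$.*

(c) *If $X$ and $K$ are standard products, then (4) is equivalent to continuous regularity of $T$.*

**Proof.** Theorem 3.4 identifies (4) with the chord condition. Assertion (a) is then Theorem 4.2. For (b), note that $A+A^\top=\operatorname{diag}(2\nabla^2_{xx}L,0)$ and apply Theorem 4.3. For (c), apply Theorem 4.6 to $Z=X\times Y$. □
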